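# Random mixed states as priors and the cost of their Bayesian mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian estimation of a density matrix of size $N$ is analysed for the priors $\mu_x$ of Osipov, Sommers and Życzkowski, which interpolate between the Hilbert–Schmidt measure ($x=0$) and the Bures measure ($x=1/2$). We put $x=\frac12N^{-\alpha}$ and study the worst-case cost of approximating the Bayesian mean. The data have polynomial length and consist of counts of two-outcome measurements, reported exactly or up to an interval. For $\alpha\ge 3/2$ the cost is polynomial. For $0\le\alpha<3/2$ we give an algorithm running in time $\exp(N^{2-4\alpha/3+o(1)})$. Under the randomised exponential time hypothesis the exponent $2-4\alpha/3$ cannot be lowered, for any fixed error below $1/2$ in trace distance. If only exact counts are allowed, the same optimality is proved for $3/4\le\alpha<3/2$, and polynomial time is excluded for all $\alpha<3/2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

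## 1. Introduction

Ensembles of random density matrices serve as priors in quantum state estimation. Let $\Omega$ be the set of density matrices of size $N$. Take a square complex Ginibre matrix $A$ and an independent Haar unitary $U$. Osipov, Sommers and Życzkowski [1] introduced the random state

$$\rho_x=\frac{FAA^\dagger F^\dagger}{\mathrm{Tr}\,FAA^\dagger F^\dagger},\qquad F=(1-x)\mathbb 1+xU, \tag{1}$$

whose law we denote by $\mu_x$. The measure $\mu_0$ is the flat Hilbert–Schmidt measure. They proved that $\mu_{1/2}$ is the Bures measure, and proposed their generator as the first step of a Monte Carlo evaluation of the Bayesian mean. They also remarked that the transition between the two ensembles occurs at some $x_c(N)$, which they did not determine.

All priors (1) are equally cheap to generate. We ask how far this efficiency survives conditioning on data.

A *record* is a list of triples $(E_j,k_j,I_j)$. Here $0\le E_j\le\mathbb 1$ is a matrix with rational real and imaginary parts, the measurement $\{E_j,\mathbb 1-E_j\}$ is made on $k_j$ copies of the state, and the number of clicks is reported to lie in the interval $I_j$. The record is *exact* if every $I_j$ is a single point. Its length $M$ is counted with the $k_j$ in unary. The likelihood, assumed not to vanish identically, is

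$$L(\rho)=\prod_j \mathbb P\big[\mathrm{Bin}(k_j,\mathrm{Tr}E_j\rho)\in I_j\big]. \tag{2}$$

The posterior is $d\pi\propto L\,d\mu_x$, and the Bayesian mean is $\hat\rho=\int\rho\,d\pi$.

Monte Carlo methods for $\hat\rho$ are well established [2,3]. For the flat prior the posterior is log-concave, so the polynomial algorithms of [4] apply. On the negative side, optimal error regions are NP-hard to compute [5], and Meiburg [6] proved NP-hardness of the Bayesian mean for the uniform prior on pure states. In classical topic models, Sontag and Roy [7] showed that small Dirichlet parameters make inference hard. These results do not give the complexity for the priors (1) with $x>0$. The aim of this work is to find it.

**Theorem.** *Fix a rational $\alpha\ge0$, an error $0<\varepsilon<1/2$ and a sufficiently large constant $C_0$. Put*

$$x=\tfrac12N^{-\alpha},\qquad \gamma=2-\tfrac43\alpha .$$

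*Consider the task of finding, with probability at least $2/3$, a state within trace distance $\varepsilon$ of $\hat\rho$, for every record of length at most $N^{C_0}$.*

1. *For $\alpha\ge3/2$ the task can be solved in polynomial time.*
2. *For $\alpha<3/2$ it can be solved in time $\exp\big(N^\gamma(\log N)^{O(1)}\big)$.*
3. *For $\alpha<3/2$, assuming ETH, it cannot be solved in time $\exp(N^{\gamma'})$ for any $\gamma'<\gamma$.*
4. *For $\alpha<3/2$ and exact records only, ETH excludes every $\gamma'<\min(\gamma,1)$, and a polynomial algorithm would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Here ETH is the randomised exponential time hypothesis: for some $c>0$, no randomised algorithm decides 3SAT in $n$ variables in time $O(2^{cn})$. One may assume that there are $O(n)$ clauses [8].

Thus, on the scale of powers of $N$, the family (1) has a computational transition at $x_c=N^{-3/2}$. At the Bures point, the algorithm in part 2 simply weights the states (1) by their likelihood. By part 3, under ETH, no algorithm has a better exponent on general records. In between, a new algorithm is needed. For $\alpha=1$, for instance, reweighting the Hilbert–Schmidt posterior gives the bound $\exp(O(N))$, while the optimal exponent is $2/3$.

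The algorithm replaces a convex log-density by its tangent planes. This idea is used for measures with gradients of low complexity [9] and for tilts of low rank [10,11]. Our tilt has full rank. The gain comes instead from positivity of $\rho$, which restricts the shape of every log-concave measure on $\Omega$. To exploit it we use theorems of Klartag [12] and E. Milman [13]. The lower bound confines the posterior by repeated measurements, as in [6], and makes the prior maximise a Euclidean norm over a polytope. Hardness of that problem is classical [14]. The version of nearly linear size that we need follows from [15].

In section 2 we describe the priors and the likelihood. Section 3 presents the algorithms. Hard records are constructed in section 4 and analysed in section 5. Auxiliary lemmas are proved in the appendices.

## 2. Ensembles of prior and posterior states

For Hermitian matrices we write $\langle X,Y\rangle=\mathrm{Tr}XY$. The Hilbert–Schmidt norm is $|X|$, the operator norm is $\|X\|$, and $B(\tau,R)=\{\rho\in\Omega:|\rho-\tau|\le R\}$. The letter $G$ denotes a GUE matrix that is standard Gaussian for this scalar product. Positive constants $C,c$ may depend on fixed parameters, but not on $N$ or on the record. Throughout, $N$ is large.

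**The likelihood.** The probability $\mathbb P[i\le \mathrm{Bin}(k,q)\le j]$ is proportional to the volume of the set of ordered points $0=u_0\le u_1\le\dots\le u_{k+1}=1$ with $u_i\le q\le u_{j+1}$. These conditions are jointly convex in $(u,q)$. Hence $L$ is log-concave by Prékopa's theorem.

We use the following result of Lovász and Vempala [4]. Suppose that a log-concave function on $\Omega$ can be evaluated in polynomial time, is at most $e^{\mathrm{poly}(N)}$, and is at least $e^{-\mathrm{poly}(N)}$ on a known ball of radius $1/\mathrm{poly}(N)$. Then it can be sampled within variation distance $\varepsilon'$, and integrated with relative error and failure probability $\varepsilon'$, in time $\mathrm{poly}(N,1/\varepsilon')$.

We apply this to $L$, multiplied by the exponential of a polynomially bounded concave quadratic and restricted to $B(\tau,R)$, where $\tau\in\Omega$ and $1/N\le R\le1$. A suitable ball is centred at $(1-R/2)\tau+R\mathbb 1/2N$.

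**The priors.** Let $P_x$ be the density of $\mu_x$ with respect to $\mu_0$, and let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\rho$. The formulae collected in section 2 of [1] give

$$P_{1/2}(\rho)=b_N\,q(\rho),\qquad q(\rho)=\prod_{i,j}(\lambda_i+\lambda_j)^{-1/2},\qquad |\log b_N|\le CN^2\log N. \tag{3}$$

For $x<1/2$ put $r=x/(1-x)$ and rescale $F$ to $\mathbb 1+rU$. Given $U$, the matrix $FAA^\dagger F^\dagger$ is Wishart. Integrating out its trace gives the conditional density $(\det S)^N(\mathrm{Tr}S\rho)^{-N^2}$, where $S=(FF^\dagger)^{-1}$.

Now make the Möbius substitution $V=(U+r)F^{-1}$. Then

$$\mathbb 1-rV=(1-r^2)F^{-1},\qquad dV=(1-r^2)F^{-1}dU\,F^{-1}.$$

Its Jacobian on $U(N)$ is therefore $(1-r^2)^{N^2}(\det S)^N$, which is Hua's Poisson kernel. With $a=2r/(1+r^2)$ we obtain

$$P_x=(1-a^2)^{N^2/2}e^{\Phi},\qquad \Phi(\rho)=\log\mathbb E_V\big(1-a\,\mathrm{Re\,Tr}\,V\rho\big)^{-N^2}, \tag{4}$$

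where $V$ is Haar distributed.

For the rest of this section let $\alpha>0$, so that $a\sim N^{-\alpha}\to0$. Put $Z(J)=\mathbb E_V e^{\mathrm{Re\,Tr}JV}$. Since $u\le-\log(1-u)\le u+u^2$ for $|u|\le1/2$, we have the first of the bounds

$$0\le\Phi(\rho)-\log Z(aN^2\rho)\le a^2N^2,\qquad 0\le\log Z(J)\le C|J|^2/N. \tag{5}$$

The second holds for every complex $J$, by Jensen's inequality and Gaussian concentration on $U(N)$ [16]. In particular $P_x\ge N^{-CN^2}$. By (3) this is also true for $\alpha=0$.

A finer estimate uses the function

$$g(u)=\max_{|w|<1}\,[\,uw+\log(1-w^2)\,].$$

It is smooth and even, with $g(0)=0$ and $0<g''\le g''(0)=1/2$. For an integer $1\le d\le N/4$ put $N'=N-2d$ and $\Psi_d(\rho)=N'\,\mathrm{Tr}\,g(aN^2\rho/N')$. Lemma 1 of appendix A shows that

$$|\Phi(\rho)-\Psi_d(\rho)|\le C\Big(d^2\log N+a^2N^2+a^2N^3\sum_{i>d}\lambda_i^2\Big). \tag{6}$$

Finally, $\Phi$ can be evaluated to polynomially many digits in polynomial time. For $a\le1/4$, the $j$-th term of the binomial series in (4) is at most $2^{N^2-j}$. The required moments of $\mathrm{Re\,Tr}V\rho$ are read off from the Taylor series in $z$ of the Bessel determinant [17]

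$$Z(z\rho)\propto\frac{\det\big[(z\lambda_i)^{j-1}I_{j-1}(z\lambda_i)\big]}{\prod_{i<j}z^2(\lambda_j^2-\lambda_i^2)},\qquad Z(0)=1.$$

Since $\Phi$ is $N^2$-Lipschitz in trace norm, the $\lambda_i$ may be replaced by distinct rational approximations. The Taylor coefficients are then computed exactly.

## 3. Generating posterior states

We begin with the two ends of the family.

For $\alpha\ge3/2$, equation (5) gives $0\le\Phi\le C$. It suffices to sample the log-concave measure $L\,d\mu_0$ and to weight the samples by $e^\Phi$. This proves part 1.

For $\alpha=0$, let $\rho_*$ maximise $L$. We have $L(\rho)=\mathrm{Tr}E\rho^{\otimes k}$ for some $E\ge0$ and $k\le M$. Hence $L\ge L(\rho_*)/4$ on the set $(1-1/M)\rho_*+\Omega/M$. By (3),

$$\int L\,d\mu_{1/2}\ge (MN)^{-CN^2}\max L .$$

A likelihood-weighted average of $(MN)^{O(N^2)}$ states (1) therefore approximates $\hat\rho$. This proves part 2 for the Bures prior.

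Now let $0<\alpha<3/2$, and put $n=\lceil N^\gamma\rceil$ and $\omega=(\log N)^4$. Note that $a^2N^3\asymp n^{3/2}$. To a ball $B(\tau,R)$ with $\tau\in\Omega$ we attach the number

$$p=n^{3/2}R^2 .$$

Take $d=\lceil\sqrt n\,\rceil$ in (6). Since $\sum_{i>d}\lambda_i^2\le1/d$, the error there is $O(n\log N)$. Let $\Lambda_\tau$ be the tangent plane of $\Psi_d$ at $\tau$. Both $g$ and $u^2/4-g$ are convex, so their trace functions are convex, and $0\le\Psi_d(\rho)-\Lambda_\tau(\rho)\le Cn^{3/2}|\rho-\tau|^2$. Thus

$$|\Phi-\Lambda_\tau|\le Cp\quad\text{on }B(\tau,R),\qquad\text{provided } p\ge n\log N. \tag{7}$$

On this ball the posterior is comparable with the log-concave probability measure

$$d\nu\propto L\,e^{\Lambda_\tau}\,\mathbf 1_{B(\tau,R)}\,d\mu_0 .$$

We shall cover almost all of the posterior by few balls for which $p$ is close to $n$.

**Halving the radius.** Suppose that $R\le1$ and $p\ge\omega^7n$. A new centre $\tau'$ is generated as follows.

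a) Take a GUE matrix $G$ and form $H=\tau+\beta G$, where $\beta=R/(\omega^3\sqrt n)$.

b) Draw $\tau'$ from the measure proportional to $e^{-s|\tau'-H|^2/2}d\nu(\tau')$, where $s=\omega^2n^{3/2}$.

The analysis rests on lemmas 3 and 4 of appendix B. Let $\bar\rho$ be the mean of $\nu$. By lemma 3, with probability $1-o(1)$,

$$\int\exp\Big(\frac{nR}{\omega}\langle G,\rho-\bar\rho\rangle\Big)d\nu(\rho)\le e^{p}. \tag{8}$$

By lemma 4,

$$\nu(\mathcal E)\le e^{-c\omega p},\qquad\text{where }\ \mathcal E=\{\rho\in B(\tau,R):\nu(B(\rho,R/10))\le e^{-6\omega p}\}. \tag{9}$$

We claim that every $\rho\in B(\tau,R)\setminus\mathcal E$ satisfies

$$\mathbb P\big(|\tau'-\rho|\le R/2\big)\ge\tfrac19e^{-\omega^6n}. \tag{10}$$

To see this, first replace $H$ by $\rho+\beta G$. Since $s\beta=nR/\omega$, the law in step b) becomes proportional to

$$\exp\Big(-\frac s2|\tau'-\rho|^2+\frac{nR}\omega\langle G,\tau'-\bar\rho\rangle\Big)d\nu(\tau').$$

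When (8) holds, this measure gives mass at most $e^{-\omega^2p/8+p}$ to the complement of $B(\rho,R/2)$.

Let $\rho_1$ be the barycentre of $\nu$ restricted to $B(\rho,R/10)$. With probability at least $1/2$ we have $\langle G,\rho_1-\bar\rho\rangle\ge0$. In that event Jensen's inequality gives this small ball mass at least $e^{-\omega^2p/200-6\omega p}$.

So the modified step lands in $B(\rho,R/2)$ with probability at least $1/3$. The likelihood ratio between the two laws of $H$ has second moment $e^{|\rho-\tau|^2/\beta^2}\le e^{\omega^6n}$. The Cauchy–Schwarz inequality now yields (10).

**The cover.** Start from $\Omega=B(\mathbb 1/N,1)$. As long as $p\ge\omega^7n$, replace each ball by $\lceil e^{2\omega^6n}\rceil$ balls of half the radius, with centres generated independently by a) and b). There are $O(\log N)$ generations, and hence $e^{o(\omega^7n)}$ balls altogether.

For each ball that is replaced, (7) and (9) give

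$$\pi(\mathcal E)\le e^{2Cp}\nu(\mathcal E)\le e^{-\omega^7n}.$$

By (10), any other point of the ball is missed by all its successors with probability at most $\exp(-e^{\omega^6n}/9)$. Summing over all balls, the expected posterior mass not covered by the last generation is $o(1)$.

**The mean.** Let $m(\rho)$ be the number of balls of the last generation that contain $\rho$. For $f=1$, or $f$ an entry of $\rho$, the integral of $fLe^\Phi d\mu_0$ over their union equals

$$\sum_{\tau}\Big(\int_{B(\tau,R)}Le^{\Lambda_\tau}d\mu_0\Big)\int f\,\frac{e^{\Phi-\Lambda_\tau}}{m}\,d\nu .$$

The first factor is the integral of a log-concave function. By (7), the weight in the second factor lies between $e^{-C\omega^7n}$ and $e^{C\omega^7n}$, so $e^{O(\omega^7n)}$ samples per ball suffice. We run the routines of [4] with $\varepsilon'=e^{-\omega^8n}$, which makes their accumulated error negligible. The total time is $e^{O(\omega^8n)}$, and part 2 is proved.

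## 4. Hard measurement records

Let $0\le\alpha<3/2$. Fix a rational $\theta_0\in(2\varepsilon,1)$. Fix a small rational $\eta>0$ with $2\eta<\min(\gamma,1)$, and with $\eta<2\alpha/3$ if $\alpha>0$. A further constant $0<\delta\le1/16$, depending only on $\theta_0$, will be chosen in section 5.

Let $\varphi$ be a 3SAT formula of size $|\varphi|$. Lemma 5 of appendix C turns it into a rational subspace $\mathcal Y\subset\mathbb R^D$. Here $D=Qv\le|\varphi|^{1+o(1)}$, with $v$ an integer and $Q$ bounded. Write $t=t(y)=\sum_i y_i/v$. The subspace has two properties.

- If $\varphi$ is satisfiable, $\mathcal Y$ contains a $0/1$ vector $y^*$ with $t(y^*)=1$.
- If $y\in\mathcal Y$, $t\le2$ and all $y_i\ge-2\xi$, where $0\le\xi\le1$, then

$$|y|^2/v\le\chi t^2+C\xi , \tag{11}$$

with $\chi=1$ for satisfiable $\varphi$ and $\chi=\delta$ otherwise.

**Dimensions.** For part 3 choose $N$ with $N^{\gamma-2\eta}=|\varphi|^{1+o(1)}$. For part 4 choose it with $N^{\min(\gamma,1)-2\eta}=|\varphi|^{1+o(1)}$. Let $d\asymp N^{\gamma/2-\eta}$ be a power of 4, and put

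$$h=\lceil N^{2\alpha/3}\rceil,\qquad \xi=N^{-10},\qquad K=N^{50}.$$

Put $\ell=0$ for part 3 and $\ell=D+1$ for part 4. We can arrange that $D\le\binom d2$, that $\ell\le N^{1-\eta}$, and that $N-d-\ell=2m$ is even. Note that $hd\asymp N^{1-\eta}$.

**A family of states.** Assign to each coordinate $y_i$ its own $\lfloor\binom d2/D\rfloor$ positions above the diagonal of a $d\times d$ matrix. Fill them with $\pm c\,y_i/\sqrt d$, using independent random signs. Put zeros elsewhere and symmetrise. The resulting matrix $Y(y)$ satisfies

$$|Y(y)|^2=\kappa d\,|y|^2/v,$$

where $\kappa\le1$ is bounded below by a positive constant. For a small absolute rational $c$, the usual norm bound for matrices with independent bounded centred entries gives $\|Y(y^*)\|\le1/2$ with probability $1-o(1)$. In the satisfiable case we assume that this event holds.

Let $\kappa_0\in[\sqrt\delta\,\kappa/2,\sqrt\delta\,\kappa]$ be the square of a rational number, and let $Y_0=\sqrt{\kappa_0}\,\mathrm{diag}(1,-1,\dots,1,-1)$. For $y\in\mathcal Y$ define

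$$W=\mathbb 1_d+Y(y)+(1-t)Y_0,\qquad \theta=\theta_0(2t-1),\qquad w_i=y_i+\xi,\qquad w_0=1+\xi-t,$$

$$\sigma(y)=\frac1N\Big[\,hW\ \oplus\ \tfrac1N\mathrm{diag}(w_1,\dots,w_D,vw_0)\ \oplus\ b(1+\theta)\mathbb 1_m\ \oplus\ b(1-\theta)\mathbb 1_m\Big]. \tag{12}$$

The second block is omitted if $\ell=0$. The trace does not depend on $y$, and a constant $b=1+o(1)$ makes it equal to one. The map $\sigma$ is affine, $\sigma(0)\in\Omega$, and $|\sigma(y)-\sigma(y')|\ge N^{-2}|y-y'|$.

**The record.** Every Hermitian $\rho$ of unit trace is uniquely $\sigma(y)+u$, with $y\in\mathcal Y$ and $u$ orthogonal to the affine space $\sigma(\mathcal Y)$. On $\Omega$ we have $|u|\le2$ and $|w_i|\le CN^2$. Any affine function from $\Omega$ to $[0,1]$ has the form $\mathrm{Tr}E\rho$ with $0\le E\le\mathbb 1$, so we may specify a measurement by its click probability.

a) Let $u_j$ run through the $N^2$ real and imaginary parts that determine the entries of $u$. For the probability $\frac12+u_j/4$, report exactly $K$ clicks in $2K$ trials.

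b) Only if $\ell=0$: for each probability $\frac12+w_i/N^3$, $0\le i\le D$, report at least $K$ clicks in $2K$ trials.

This record is computed in polynomial time and has length at most $N^{C_0}$. It is exact if $\ell>0$. Up to a constant factor, which we drop, $L=L_0(u)L_1(y)$, where

$$L_0(u)=\prod_j(1-u_j^2/4)^K\le e^{-K|u|^2/8}.$$

The factor $L_1\le1$ comes from b), and equals $1$ if $\ell>0$. It is at least $2^{-D-1}$ when all $w_i\ge0$.

## 5. Derivation of the lower bound

Put $y^\circ=y^*$ if $\varphi$ is satisfiable and $y^\circ=0$ otherwise. Let $z=|t(y)-t(y^\circ)|$. We show that the posterior concentrates where $u$ and $z$ are small.

**Volume estimates.** Among Hermitian matrices of unit trace, consider the sets

$$\mathcal N=\{|y-y^\circ|\le\xi^2,\ |u|\le\xi^2\},$$

$$\mathcal G=\{\rho\in\Omega:\ |u|\le\xi^2,\ \text{all }w_i\ge-\xi\},\qquad \mathcal G'=\{|\rho|\le2,\ |u|\le2\xi^2\}.$$

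On $\mathcal N$ the spectrum of $W$ lies in $[1/3,2]$ and all $w_i\ge\xi/2$. Hence $\mathcal N\subset\mathcal G\subset\mathcal G'$.

Let $I=\int_{|u|\le\xi^2}L_0\,du$. Since $L_0\ge1/2$ for $|u|\le1/K$, we have $I\ge N^{-CN^2}$. For $|u|>\xi^2$ we have $L_0\le e^{-N^9}$, which is negligible beside $I$. As $\dim\mathcal Y\le d^2$, integration with respect to Lebesgue measure gives

$$\int_{\mathcal N}L\ge N^{-Cd^2}I,\qquad \int_{\mathcal G'}L_0\le N^{Cd^2}I. \tag{13}$$

On $\Omega\setminus\mathcal G$ we have $L\le e^{-N^9}$. Only the case $|u|\le\xi^2$ with some $w_i<-\xi$ needs an argument. If $\ell>0$, this case is excluded by positivity of the second diagonal block of $\rho$. If $\ell=0$, Hoeffding's inequality gives $L_1\le e^{-4K\xi^2/N^6}$. Since $P_x\ge N^{-CN^2}$, it follows from (13) that $\pi(\Omega\setminus\mathcal G)\to0$.

Next put

$$\Delta(y)=|W-\mathbb 1|^2/d=\kappa|y|^2/v+\kappa_0(1-t)^2.$$

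The value $\Delta^\circ=\Delta(y^\circ)$ is $\kappa$ or $\kappa_0$, so it is bounded below by a positive constant. On $\mathcal G$, the number $t$ is within $C\xi$ of $[0,1]$. In both the satisfiable and the unsatisfiable case, (11) and the choice of $\kappa_0$ give

$$\Delta(y)\le\Delta^\circ\big[(1-z)^2+2\sqrt\delta\,z^2\big]+o(1)\qquad\text{on }\mathcal G. \tag{14}$$

We now prove that, for every fixed $\zeta>0$,

$$\pi(\mathcal G\cap\{z\ge\zeta\})\to0. \tag{15}$$

**The case $\alpha>0$.** Put $\Gamma=a^2Nh^2d/4\asymp N^{\gamma-\eta}$. Both $d^2\log N$ and $a^2N^2$ are $o(\Gamma)$. On $\mathcal G$, all but $d$ eigenvalues of $\rho$ are at most $3/N$, so the error in (6) is $o(\Gamma)$. Moreover,

$$\mathrm{Tr}\rho^2=h^2d\,(1+\Delta(y))/N^2+O(1/N).$$

From $g(u)\le u^2/4$ we get

$$\Phi(\rho)\le\Gamma\,(1+\Delta(y)+o(1))\qquad\text{on }\mathcal G.$$

On $\mathcal N$ the arguments of $g$ are $O(ah)=O(N^{-\alpha/3})$. Since $g(u)\sim u^2/4$ at zero, there $\Phi=\Gamma(1+\Delta^\circ+o(1))$.

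For $\delta\le1/16$ and $0\le z\le1$, the bracket in (14) is at most $1-z/2$. By (13), the ratio of the probability in (15) to $\pi(\mathcal N)$ is therefore at most

$$N^{Cd^2}\exp\big(-\zeta\Delta^\circ\Gamma/2+o(\Gamma)\big),$$

which tends to zero.

**The Bures case.** Now $h=1$. Put $\Gamma=md$, so that $d^2\log N\ll\Gamma\ll m^2$. The density (3) is unbounded on $\mathcal G$, and we first separate its singular factor.

Split $\rho$ into blocks of sizes $d'=d+\ell\le Cd$ and $2m$. Let $\Sigma=\rho_{11}-\rho_{12}\rho_{22}^{-1}\rho_{21}$. On $\mathcal G$ we have $\rho_{22}\ge c/N$, and

$$\rho=T(\Sigma\oplus\rho_{22})T^\dagger,\qquad \|T-\mathbb 1\|\le CN\xi^2 .$$

By the minimax principle, the eigenvalues of $\rho$ and of $\Sigma\oplus\rho_{22}$ agree up to factors $1+O(N\xi^2)$. Also, $\Sigma$ and $\rho_{22}$ are within $O(\xi^2)$ of the corresponding blocks of $\sigma(y)$. Let $X$ be the leading $d'\times d'$ block of $N\sigma(y)$. Then (3) gives, for positive definite $\rho\in\mathcal G$,

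$$P_{1/2}(\rho)=\mathrm{const}\cdot q(\Sigma)\,e^{\mathcal F(y)+O(1)},\qquad \mathcal F=-\frac{m^2}2\log(1-\theta^2)+m\,\mathrm{Tr}f_\theta(X), \tag{16}$$

where $f_\theta(w)=-\log\big((w+b)^2-b^2\theta^2\big)$.

The factor $q(\Sigma)$ is at least $2^{-d'^2/2}$. In the other direction, we claim that

$$\int_{\mathcal G}L_0\,q(\Sigma)\le N^{Cd^2}I. \tag{17}$$

Integrate first along the cosets of the space of traceless Hermitian matrices supported in the leading block. Along a coset, $\Sigma$ is merely translated. If the coset meets $\mathcal G$, the trace of $\Sigma$ is a constant, at most one. By homogeneity of $q$ and formula (3) in dimension $d'$, the integral of $q(\Sigma)$ over $\Sigma\ge0$ is at most $N^{Cd^2}$.

Further, $\log L_0$ is $K$-Lipschitz on $\mathcal G'$, and $\mathcal G'$ contains the $1/K$-neighbourhood of $\mathcal G$. So the maximum of $L_0$ on the part of a coset in $\mathcal G$ is at most $N^{Cd^2}$ times its integral over the part in $\mathcal G'$. Now (17) follows from (13).

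It remains to estimate $\mathcal F$. The second block of (12) contributes $m\ell f_\theta(0)+O(m)$. For the first block we expand $f_\theta$ at $1$ and use $\mathrm{Tr}(W-\mathbb 1)=0$. The second derivative

$$f_\theta''(w)=\sum_\pm(w+b\pm b\theta)^{-2}$$

is at most $2C_1$ for $w\ge-\xi$, and at least $2c_1$ on $[0,2]$. The constants $C_1,c_1>0$ depend only on $\theta_0$. The terms of order zero add up to

$$-\frac{m^2}2\log(1-\theta^2)+m\ell f_\theta(0)+md f_\theta(1).$$

This is a function of $\theta^2$ with derivative between $m^2/2$ and $Cm^2$. Let $\mathcal F_0$ be its value at $\theta_0^2$. Since $\theta_0^2-\theta^2=4\theta_0^2t(1-t)$, we obtain

$$\mathcal F-\mathcal F_0\le-2\theta_0^2m^2z(1-z)+C_1\Gamma\Delta(y)+o(\Gamma)\qquad\text{on }\mathcal G,$$

$$\mathcal F-\mathcal F_0\ge c_1\Gamma\Delta^\circ-o(\Gamma)\qquad\text{on }\mathcal N.$$

Choose $\delta$ so that $3\sqrt\delta\,C_1\le c_1/2$, and let $z\ge\zeta$. If $1-z\ge\delta^{1/4}$, the negative term of order $m^2$ dominates. Otherwise (14) gives $\Delta(y)\le3\sqrt\delta\,\Delta^\circ+o(1)$. In either case $\mathcal F$ is smaller than on $\mathcal N$ by at least $c\Gamma$.

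By (13), (16) and (17), the probability in (15) is at most $N^{Cd^2}e^{-c\Gamma}$, which tends to zero.

**Reading off the answer.** Let $\Pi$ be the projector on the block $b(1+\theta)\mathbb 1_m$ of (12). On $\mathcal G$ we have $\mathrm{Tr}\,\Pi\rho=(1+\theta)/2+o(1)$. By (15),

$$\mathrm{Tr}\,\Pi\hat\rho=\tfrac12(1\pm\theta_0)+o(1),$$

with the plus sign exactly when $\varphi$ is satisfiable. Since $\theta_0>2\varepsilon$, any state within trace distance $\varepsilon$ of $\hat\rho$ reveals the sign.

Given $\gamma'$ as in part 3 or part 4, choose $\eta$ so small that $N^{\gamma'}\le|\varphi|^{1-c}$. An algorithm running in time $\exp(N^{\gamma'})$ then contradicts ETH. Since $N$ is polynomial in $|\varphi|$, a polynomial algorithm for exact records would put 3SAT in BPP. This completes the proof of the theorem.

## 6. Concluding remarks

For the priors (1) with $x=\frac12N^{-\alpha}$ and $\alpha<3/2$, and assuming ETH, the logarithm of the time needed for the Bayesian mean on general records is $x^{4/3}N^{2+o(1)}$. The exponent comes from a balance. A block of size $d$ can store about $d^2$ bits, while for small $x$ the prior rewards its purity with a log-weight of order $x^2N^3/d$. The two agree at $d=x^{2/3}N$. Section 3 shows that no other arrangement of the data is essentially harder.

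The lower bounds concern the worst case. They use informationally incomplete measurements and a large polynomial number of copies, and they say nothing about typical data in a standard tomographic scheme. For exact counts and $\alpha<3/4$, the exponent is only located between $1$ and $2-4\alpha/3$. Fixed values $0<x<1/2$ have not been treated.

## Appendix A. An average over unitary matrices

**Lemma 1.** *Inequality (6) holds for $a\le1/2$, $1\le d\le N/4$ and $\rho\in\Omega$.*

**Proof.** Diagonalise $J=aN^2\rho=J_1\oplus J_2$, where $J_1$ contains the $d$ largest eigenvalues. In the definition of $Z$, replace $V$ by $V(\mathbb 1_d\oplus V')$ and average over Haar $V'\in U(N-d)$. The second bound in (5) gives

$$0\le\log Z(J)-\log Z(J_1\oplus0)\le C|J_2|^2/N.$$

The contribution of $J_2$ to $\Psi_d$ obeys the same bounds, since $0\le g(u)\le u^2/4$.

The $d\times d$ corner $X$ of $V$ has density proportional to $\det(\mathbb 1-XX^\dagger)^{N'}$ on $\mathbb B=\{\|X\|<1\}$, see [18]. The function

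$$f(X)=\mathrm{Re\,Tr}J_1X+N'\log\det(\mathbb 1-XX^\dagger)$$

is concave. By von Neumann's trace inequality, its maximum is $f(X_*)=N'\,\mathrm{Tr}\,g(J_1/N')\le N^2$.

On $\frac12\mathbb B$ we have $f\ge-N^2$. Concavity then gives $f\ge f(X_*)-2$ on the set $(1-N^{-2})X_*+\frac12N^{-2}\mathbb B$. So the logarithm of the average of $e^f$ over $\mathbb B$ is $f(X_*)+O(d^2\log N)$. Dividing by the same average with $J_1=0$, we find

$$\log Z(J_1\oplus0)=N'\,\mathrm{Tr}\,g(J_1/N')+O(d^2\log N).$$

The first bound in (5) completes the proof. ∎

## Appendix B. Log-concave measures on density matrices

In this appendix $\nu$ is a probability measure with a log-concave density on $\Omega$, its mean is $\bar\rho$, and $X=\rho-\bar\rho$. We use four known results.

- An isotropic log-concave vector in $\mathbb R^k$, $k\ge2$, satisfies $\mathrm{Var}f\le C\log k\ \mathbb E|\nabla f|^2$ [12].
- A log-concave real variable $\zeta$ satisfies $\|\zeta\|_j\le C(j/p)\|\zeta\|_p$ for $j\ge p\ge1$. This is Borell's inequality, see [13, (1.1)].
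- Let $Y$ be a centred log-concave vector in $\mathbb R^k$ with covariance eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\dots$, and let $G$ be standard Gaussian. Then, for $p\ge1$ [13, Theorem 1.3 and (2.8)],

$$\mathbb E_G\|\langle G,Y\rangle\|_p\le C\log(1+k)\sum_i\big(\sqrt{p/i}+p/i\big)\sigma_i. \tag{B.1}$$

- Under a log-concave density multiplied by $e^{-s|\rho-H|^2/2}$, a 1-Lipschitz function has variance at most $1/s$, and exceeds its mean by $r$ with probability at most $e^{-sr^2/2}$ [19].

**Lemma 2.** *Work in an eigenbasis of $\bar\rho$, with eigenvalues $\bar\lambda_1\ge\bar\lambda_2\ge\dots$. Let $X^{(m)}$ be $X$ with its leading $m\times m$ block set to zero, and put $X^{(m)}=0$ for $m\ge N$. Then*

$$\mathbb E|X^{(m)}|^2\le C(\log N)^3/m.$$

**Proof.** Write $Y=\bar\rho^{-1/2}\rho\,\bar\rho^{-1/2}=\mathbb 1+\sum_i\zeta_iA_i$, where $(\zeta_i)$ is isotropic and log-concave and the $A_i$ are Hermitian. Put

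$$v^2=\Big\|\sum_iA_i^2\Big\|=\|\mathbb E(Y-\mathbb 1)^2\|.$$

We first bound $\|Y\|$ in terms of $v$, by a symmetrised Poincaré argument as in [20]. Let $\Theta=Y-Y'$, with $Y'$ an independent copy, and let $q$ be odd. Then $\mathbb E\Theta^q=0$. In an eigenbasis of $\Theta$, the derivative of $\Theta^q$ multiplies entries by divided differences, and these obey

$$\Big(\frac{e^q-f^q}{e-f}\Big)^2\le\frac{q^2}2\big(e^{2q-2}+f^{2q-2}\big).$$

Applying the Poincaré inequality to every entry of $\Theta^q$ therefore gives

$$\mathbb E\,\mathrm{Tr}\,\Theta^{2q}\le Cq^2v^2\log N\ \mathbb E\,\mathrm{Tr}\,\Theta^{2q-2}.$$

By Hölder's inequality, the last expectation is at most $N^{1/q}(\mathbb E\,\mathrm{Tr}\,\Theta^{2q})^{1-1/q}$. Taking $q\asymp\log N$, we get

$$\mathbb E\|Y-\mathbb 1\|^2\le\mathbb E\|\Theta\|^2\le Cv^2(\log N)^3.$$

Now we use positivity. For a unit vector $\psi$, the variable $\psi^\dagger Y\psi$ is nonnegative and log-concave with mean one, so its second moment is bounded. Since $Y^2\le\|Y\|Y$,

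$$v^2\le\max_\psi\mathbb E\big[\|Y\|\,\psi^\dagger Y\psi\big]\le C\big(1+v(\log N)^{3/2}\big).$$

Hence $v^2\le C(\log N)^3$. Finally,

$$\mathbb E|X^{(m)}|^2\le2\sum_i\sum_{j>m}\bar\lambda_i\bar\lambda_j\,\mathbb E|(Y-\mathbb 1)_{ij}|^2\le2\bar\lambda_{m+1}v^2\le2v^2/m.\qquad∎$$

In the next two lemmas $\nu$ is supported in $B(\tau,R)$, with $R\le1$ and $p=n^{3/2}R^2\ge\omega^7n$, as in section 3.

**Lemma 3.** *Inequality (8) holds with probability $1-o(1)$, uniformly in $\nu$.*

**Proof.** Take $m=\lceil nR^2\rceil$ and split $X=X_1+X_2+X_3$. Here $X_1=X-X^{(m)}$, and $X_2$ is the projection of $X^{(m)}$ on the $n$ leading eigenvectors of its covariance. We bound $\mathbb E_G\|\langle G,X_i\rangle\|_{L^p(\nu)}$ for each part.

The matrix $X_1$ has trace norm at most 2. The corresponding corner of $G$ has expected operator norm $O(\sqrt m)$. So this part contributes $O(R\sqrt n)$.

The matrix $X_2$ lies in a fixed space of dimension $n$, and $|X_2|\le2R$. It contributes at most $2R\sqrt n$.

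By lemma 2, the covariance eigenvalues of $X_3$ satisfy $\sigma_i^2\le C(\log N)^3/(m(n+i))$. Since $p\ge n$, inequality (B.1) bounds its contribution by

$$C(\log N)^{7/2}\,p/\sqrt{mn}\le C(\log N)^{7/2}R\sqrt n.$$

The variable $\zeta=(nR/\omega)\langle G,X\rangle$ therefore has $\mathbb E_G\|\zeta\|_p=o(p)$. By the inequalities of Markov and Borell, with probability $1-o(1)$ we have $\|\zeta\|_j\le\max(j,p)/2e$ for all $j\ge1$. Summing the exponential series gives $\int e^{\zeta}d\nu\le e^{p/2e}+2\le e^p$. ∎

**Lemma 4.** *Inequality (9) holds.*

**Proof.** Put $s_0=\omega n^{3/2}$, so that $s_0R^2=\omega p$. Draw $\rho$ from $\nu$ and let $H=\rho+G/\sqrt{s_0}$. Let $\rho'$ be a conditionally independent copy of $\rho$ given $H$.

The conditional law is proportional to $e^{-s_0|\rho-H|^2/2}d\nu$. Apply lemma 2 to it, with $m=\lceil\sqrt n\,\rceil$. Its total variance is at most

$$m^2/s_0+C(\log N)^3/m=o(R^2).$$

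Concentration of the distance from the conditional mean then gives $\mathbb P(|\rho-\rho'|>R/10)\le e^{-c\omega p}$.

Let $\phi$ be the density of $G/\sqrt{s_0}$. By Jensen's inequality, $(\phi*\nu)(H)\ge\phi(H-\bar\rho)e^{-s_0R^2/2}$. The density of $(\rho,\rho')$ with respect to $\nu\otimes\nu$ is therefore

$$\int\frac{\phi(H-\rho)\,\phi(H-\rho')}{(\phi*\nu)(H)}\,dH\le e^{s_0R^2/2+s_0\langle\rho-\bar\rho,\,\rho'-\bar\rho\rangle}\le e^{5\omega p}.$$

Splitting the event $\rho\in\mathcal E$ according to whether $|\rho-\rho'|>R/10$, we obtain

$$\nu(\mathcal E)\le e^{-c\omega p}+e^{5\omega p}e^{-6\omega p}\,\nu(\mathcal E).$$

This gives (9) with a smaller $c$. ∎

## Appendix C. Subspaces from label cover

A label cover instance is a bipartite graph with a map $\phi_e$ from left labels to right labels on each edge $e$. An edge is satisfied if $\phi_e$ sends the label of its left end to the label of its right end. We use [15, Theorem 1.2]; the earlier result [21] would also suffice. For every $\delta>0$, a formula $\varphi$ can be converted in polynomial time into an instance of size $|\varphi|(\log|\varphi|)^{O(1)}$ with alphabets of bounded size. If $\varphi$ is satisfiable, some labelling satisfies all edges. Otherwise no labelling satisfies more than a fraction $\delta$ of them.

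**Lemma 5.** *A subspace $\mathcal Y$ with the properties listed in section 4 can be constructed in polynomial time.*

**Proof.** Let $v$ be the number of edges and $Q$ the number of left labels. Give each vertex $i$ a real vector $\mathbf y_i$, indexed by its labels. Impose the following linear conditions: all these vectors have the same sum $t$, and for each edge $e=(i,j)$ the push-forward of $\mathbf y_i$ under $\phi_e$ is $\mathbf y_j$. Let $y\in\mathbb R^{Qv}$ list the vector $\mathbf y_i$ of the left end of every edge. These $y$ form $\mathcal Y$. A labelling that satisfies all edges gives $y^*$.

Suppose that $t\le2$ and that all entries of $y$ are at least $-2\xi$. The vectors at the ends of each edge are then bounded, and they differ from their positive parts by $O(\xi)$. Label the vertices independently, with probabilities proportional to these positive parts, choosing arbitrarily if a positive part vanishes. The sum of each positive part is at most $t+C\xi$. Hence, for $e=(i,j)$,

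$$(t^2+C\xi)\,\mathbb P(e\text{ is satisfied})\ge\sum_k\mathbf y_i^+(k)\,\mathbf y_j^+(\phi_e(k))\ge|\mathbf y_i|^2-C\xi .$$

The last step uses $\mathbf y_j(\phi_e(k))\ge\mathbf y_i(k)-2Q\xi$. The expected fraction of satisfied edges is at most $\chi$, so averaging over $e$ gives (11). ∎
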